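\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\QM}{\operatorname{QM}[g,\nu]}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[The Positivstellensatz with universal quantifiers]
{An Elementary Proof of the Positivstellensatz\\ with Universal Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the Positivstellensatz of Hu, Klep and Nie. Let $K$ consist of the points $x$ that satisfy polynomial inequalities $g_j(x,y)\ge0$ for every $y$ in a closed, possibly unbounded set $Q$, and let $\nu$ be a measure with support $Q$ satisfying the multivariate Carleman condition. Their theorem says that if the quadratic module $\QM$ is archimedean, then it contains every polynomial positive on $K$.

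Our proof uses no separation or representation theorem, no result on moment problems and no density theorem. The Carleman condition serves only to approximate the function $1/(1+t^2)$, which is done by an explicit formula. The resulting certificate has the multipliers $p^2(1-p^2g_j)^{2k}$, with one polynomial $p(y)$ for all constraints.
\end{abstract}

\maketitle

\section{Introduction}

A Positivstellensatz explains the positivity of a polynomial on a set by an algebraic identity. This paper is about sets that are cut out by infinitely many inequalities. Let $x=(x_1,\ldots,x_n)$ and $y=(y_1,\ldots,y_m)$. A closed set $Q\subseteq\R^m$ and a tuple $g=(g_1,\ldots,g_s)$ in $\R[x,y]$ define
\begin{equation}\label{eq:K}
K=\{x\in\R^n : g_j(x,y)\ge0 \text{ for all } y\in Q \text{ and } j=1,\ldots,s\}.
\end{equation}
Let $\nu$ be a nonnegative Borel measure with finite moments and with $\supp(\nu)=Q$. The \emph{quadratic module} $\QM$ consists of the polynomials
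\begin{equation}\label{eq:QM}
\sigma(x)+\sum_{j=1}^s\int\tau_j(x,y)g_j(x,y)\dd\nu(y),
\end{equation}
where $\sigma$ and the $\tau_j$ are sums of squares (SOS) of polynomials. Its elements are nonnegative on $K$. It is called \emph{archimedean} if it contains $N-x_1^2-\cdots-x_n^2$ for a positive integer $N$. Hu, Klep and Nie \cite[Theorem~3.4]{HKN} proved that if $\QM$ is archimedean and $\nu$ satisfies the Carleman condition, then every polynomial positive on $K$ has the form \eqref{eq:QM}. For $g$ independent of $y$, this is Putinar's theorem \cite{Put}.

The proof in \cite{HKN} first shows that SOS polynomials are dense among the nonnegative functions in $L^2(\nu)$. This step invokes Hahn--Banach separation, the density of polynomials in $L^2(\nu)$, and both the existence and the uniqueness part of Nussbaum's theorem on moment problems \cite{Nus}. The conclusion is then drawn from Jacobi's representation theorem \cite{Jac}. The matrix version of Guo and Wang \cite[Theorem~3.1]{GW} follows the same plan. The first step can be shortened by quoting the density of polynomials in $L^4(\nu)$ from de Jeu \cite[Theorem~2.3]{dJ}; see also \cite{Las} and \cite[Chapter~14]{Sch} for related positivity criteria. However, this moves the work into the Denjoy--Carleman theorem on quasi-analytic functions, and Jacobi's theorem is still required.

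Without quantifiers, an elementary argument is known. Schweighofer \cite{Schw} subtracts from a polynomial $f>0$ on $K$ penalty terms of the form $g_j(1-g_j)^{2k}$, until the difference is positive on a whole polytope. Averkov \cite{Ave} simplified this proof. For compact $Q$, the sparse Positivstellensatz \cite[Theorem~3.2]{GW} builds on the related work \cite{KM}. The penalties require constraints that can be scaled to be at most $1$, and this is in general impossible when $Q$ is unbounded.

\subsection*{Contributions}

We show that the elementary argument yields the full theorem of \cite{HKN}, for an arbitrary closed set $Q$. The idea is to scale the constraints by a positive rational function of $y$ rather than by a constant. There are three steps.
\begin{enumerate}
\item Multiply each $g_j$ by $w^2$, where $w(y)=\varepsilon\prod_l(1+y_l^2)^{-r}$. The constraints keep their signs and become bounded in $y$. Subtracting the integrated penalties makes $f$ positive on a cube for some exponent $k$.
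\item With $k$ fixed, replace $w$ by a nearby polynomial $p$. For this, only $1/(1+t^2)$ has to be approximated, in one variable at a time.
\item Expand the difference, which is still positive on the cube, in the Bernstein basis.
\end{enumerate}
Each step is proved in full. The deepest tools are the residue theorem and monotone convergence; not even Putinar's theorem is assumed.

The ingredients are classical. The penalties and the passage to a polytope come from \cite{Schw,Ave}. Step (3) goes back to Bernstein and Hausdorff and is a special case of Handelman's theorem \cite{Han}. The approximation in step (2) is a special case of the density theorems in \cite{BC,dJ}. We obtain it directly by two standard devices from Bernstein's weighted approximation problem, namely Poisson's formula for $\log|P(\ii)|$ and division by $t-\ii$ as in Mergelyan's criterion; see \cite[Chapter~VI]{Koo} and \cite[Section~2]{Lub}. What this paper adds is the rational scaling, which joins these ingredients and makes the general theorems above unnecessary.

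Section~\ref{sc:pre} fixes notation and treats the cube. Section~\ref{sc:pos} proves the Positivstellensatz, and Section~\ref{sc:con} contains some closing comments.

\section{Preliminaries}\label{sc:pre}

\subsection{Notation}

We write $\N$ for the nonnegative integers, $\ii$ for the imaginary unit, $\|x\|$ for the Euclidean norm and $\Sigma^2[x]$ for the SOS polynomials in $x$. The set $\QM$ contains $\Sigma^2[x]$, and it is closed under addition and under multiplication by $\Sigma^2[x]$. We assume $Q\ne\varnothing$, as otherwise $\QM$ cannot be archimedean. In \cite{HKN}, the term $\sigma$ of \eqref{eq:QM} is also written as $\int\tau_0(x,y)\dd\nu(y)$ with $\tau_0$ SOS. This describes the same set, since an integral of positive semidefinite Gram matrices is positive semidefinite.

\subsection{Polynomials positive on a cube}

For $N\ge1$, let
\[
T_N\coloneqq\Sigma^2[x]+(N-\|x\|^2)\,\Sigma^2[x].
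\]
This set is closed under sums and products.

\begin{lemma}\label{lem:cube}
If $F\in\R[x]$ is positive on $[-N,N]^n$, then $F\in T_N$.
\end{lemma}

\begin{proof}
Put $u_j=(N+x_j)/(2N)$. Both $u_j$ and $1-u_j$ lie in $T_N$, because
\[
2(N\pm x_j)=(N-1)+(1\pm x_j)^2+\sum_{l\ne j}x_l^2+(N-\|x\|^2).
\]
Hence $B_l(u_j)\in T_N$ for the Bernstein polynomials $B_l(t)=\binom Dl t^l(1-t)^{D-l}$. For integers $0\le a\le D$, the binomial theorem gives
\[
t^a=t^a\big(t+(1-t)\big)^{D-a}
=\sum_{l=0}^D\frac{l(l-1)\cdots(l-a+1)}{D(D-1)\cdots(D-a+1)}\,B_l(t).
\]
For fixed $a$, the fraction is $(l/D)^a+O(1/D)$, uniformly in $l$. Write $F=H(u_1,\ldots,u_n)$ and apply this to every monomial of $H$. We get
\[
F=\sum_{l\in\{0,\ldots,D\}^n}c_l\,B_{l_1}(u_1)\cdots B_{l_n}(u_n),
\qquad c_l=H(l/D)+O(1/D),
\]
again uniformly in $l$. As $H$ has a positive minimum on $[0,1]^n$, all the numbers $c_l$ are positive for large $D$.
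\end{proof}

\section{The Positivstellensatz with universal quantifiers}\label{sc:pos}

Throughout this section, $\nu$ satisfies the same hypothesis as in \cite{HKN}.

\begin{assum}\label{ass}
The measure $\nu$ is a finite nonnegative Borel measure on $\R^m$ with $\supp(\nu)=Q$, and the \emph{multivariate Carleman condition} holds:
\begin{equation}\label{eq:carleman}
\sum_{d=1}^\infty\Big(\int y_j^{2d}\dd\nu(y)\Big)^{-\frac1{2d}}=\infty,
\qquad j=1,\ldots,m.
\end{equation}
\end{assum}

In particular, all moments of $\nu$ are finite. Rescaling $\nu$ affects neither \eqref{eq:carleman} nor $\QM$, so we take $\nu(Q)=1$. Then the norm $\|\cdot\|_q$ of $L^q(\nu)$ is nondecreasing in $q$.

\subsection{Approximation of one rational function}

Call a function $v$ on $\R^m$ \emph{approximable} if it lies in the $L^q(\nu)$-closure of $\R[y]$ for every integer $q\ge1$. Choosing $p_l\in\R[y]$ with $\|p_l-v\|_l\le1/l$, we then have one sequence that converges to $v$ in all these spaces. Convergence in all of them is preserved by products, since $\|\phi\psi\|_q\le\|\phi\|_{2q}\|\psi\|_{2q}$. Thus products of approximable functions are approximable, and
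\begin{equation}\label{eq:conv}
\lim_{l\to\infty}\int p_l^a\,y^\beta\dd\nu=\int v^a\,y^\beta\dd\nu
\qquad(a\in\N,\ \beta\in\N^m).
\end{equation}

\begin{prop}\label{prop:approx}
Under Assumption~\ref{ass}, each function $1/(1+y_j^2)$ is approximable.
\end{prop}

\begin{proof}
Fix $j$ and $q$. If $y_j=0$ almost everywhere, use the polynomial $1$. Otherwise $b_d\coloneqq\|y_j\|_{2qd}>0$. The numbers $1/b_d$ form every $q$th term of the series \eqref{eq:carleman}, whose terms are nonincreasing. Hence $\sum_d1/b_d=\infty$. For $D\ge1$, let
\[
W(t)\coloneqq1+\sum_{d=1}^D\Big(\frac t{2b_d}\Big)^{2d},
\qquad\text{so that}\qquad
\|W(y_j)\|_q\le1+\sum_{d=1}^D4^{-d}\le2.
\]
We have $W\ge1$ on $\R$, and $W(t)\ge4^d$ if $d\le D$ and $t\ge4b_d$. So $\log W(t)$ is at least the number of indices $d\le D$ with $t\ge4b_d$.

The zeros of $W$ come in nonreal conjugate pairs. Therefore $W=|P|^2$ on $\R$, for a complex polynomial $P$ with all zeros in the open lower half-plane. Apply the residue theorem to $(\log P(z))/(1+z^2)$ in the upper half-plane and take real parts. This gives the first equality in
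\[
2\pi\log|P(\ii)|=\int_{\R}\frac{\log W(t)}{1+t^2}\dd t
\ \ge\ \sum_{d=1}^D\int_{4b_d}^\infty\frac{\mathrm{d}t}{1+t^2}
=\sum_{d=1}^D\arctan\frac1{4b_d}.
\]
Hence $|P(\ii)|\ge1$, and $|P(\ii)|\to\infty$ as $D\to\infty$.

Put $R=P/P(\ii)$. Since $t-\ii$ divides $1-R(t)$, the function
\[
p(t)\coloneqq\Big|\frac{1-R(t)}{t-\ii}\Big|^2=\frac{|1-R(t)|^2}{1+t^2}
\qquad(t\in\R)
\]
is a real polynomial. It satisfies
\[
\Big|p(t)-\frac1{1+t^2}\Big|\le2|R(t)|+|R(t)|^2\le\frac{3W(t)}{|P(\ii)|}.
\]
So $\|p(y_j)-1/(1+y_j^2)\|_q\le6/|P(\ii)|$, which tends to $0$ as $D\to\infty$.
\end{proof}

\subsection{The Positivstellensatz}

For $k\in\N$ and an approximable function $v$, define
\[
\theta_k(u)\coloneqq u(1-u)^{2k},\qquad
G_{k,v}(x)\coloneqq\sum_{j=1}^s\int\theta_k\big(v(y)^2g_j(x,y)\big)\dd\nu(y).
\]
Expanding the integrand gives a finite sum
\begin{equation}\label{eq:expand}
G_{k,v}(x)=\sum_{a,\beta}c_{a,\beta}(x)\int v^a\,y^\beta\dd\nu,
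\end{equation}
where the polynomials $c_{a,\beta}$ depend only on $k$ and $g$. If $p\in\R[y]$, then $G_{k,p}\in\QM$, because $\theta_k(p^2g_j)=\big(p(1-p^2g_j)^k\big)^2g_j$.

\begin{prop}\label{prop:penalty}
Suppose Assumption~\ref{ass} holds. Let $C\subseteq\R^n$ be compact and let $f\in\R[x]$ be positive on $K\cap C$. Then $f-G_{k,p}>0$ on $C$ for some $k\in\N$ and $p\in\R[y]$.
\end{prop}

\begin{proof}
Let $r\in\N$ bound the degrees of the $g_j$. For small $\varepsilon>0$, the positive function
\[
w(y)\coloneqq\varepsilon\prod_{l=1}^m(1+y_l^2)^{-r}
\]
satisfies $|w^2g_j|\le1$ on $C\times\R^m$ for all $j$. It is approximable by Proposition~\ref{prop:approx}.

For $u\in[-1,1]$, the sequence $\theta_k(u)$ is at most $1$ and nonincreasing in $k$. Its limit is $0$ if $u\ge0$, and $-\infty$ if $u<0$. Since $\supp(\nu)=Q$, the open set $\{y:g_j(x,y)<0\}$ has positive measure exactly when it meets $Q$. Monotone convergence therefore gives, as $k\to\infty$,
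\[
G_{k,w}(x)\ \searrow\
\begin{cases}
0&\text{if }x\in C\cap K,\\
-\infty&\text{if }x\in C\setminus K.
\end{cases}
\]
So the relatively open sets $\{x\in C:f(x)>G_{k,w}(x)\}$ increase with $k$ and cover $C$. By compactness, $f-G_{k,w}>0$ on $C$ for some $k$.

Fix this $k$, and let $p_l\in\R[y]$ converge to $w$ in every $L^q(\nu)$. By \eqref{eq:conv} and \eqref{eq:expand}, $G_{k,p_l}\to G_{k,w}$ uniformly on $C$. Thus $p=p_l$ has the required property for large $l$.
\end{proof}

The theorem of Hu, Klep and Nie now follows, together with a specific form of the certificate.

\begin{theorem}\label{thm:main}
Let $K$ be given by \eqref{eq:K}, let $\nu$ satisfy Assumption~\ref{ass}, and let $\QM$ be archimedean. Then every $f\in\R[x]$ that is positive on $K$ belongs to $\QM$.
\end{theorem}

\begin{proof}
Choose an integer $N\ge1$ with $N-\|x\|^2\in\QM$. Proposition~\ref{prop:penalty} gives $k$ and $p$ such that $f-G_{k,p}>0$ on $[-N,N]^n$. By Lemma~\ref{lem:cube}, there are $\sigma_0,\sigma_1\in\Sigma^2[x]$ with
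\begin{equation}\label{eq:cert}
f=\sigma_0+\sigma_1\,(N-\|x\|^2)
+\sum_{j=1}^s\int\big(p\,(1-p^2g_j)^k\big)^2g_j\dd\nu(y).
\end{equation}
Every term on the right lies in $\QM$.
\end{proof}

\subsection{The non-archimedean case}

Proposition~\ref{prop:penalty} does not assume archimedeanness. It therefore also recovers \cite[Proposition~3.3]{HKN}, on which the non-archimedean results of that paper are based.

\begin{corollary}
Under Assumption~\ref{ass}, a point $\hat x$ belongs to $K$ if and only if $h(\hat x)\ge0$ for all $h\in\QM$.
\end{corollary}

\begin{proof}
Elements of $\QM$ are nonnegative on $K$. If $\hat x\notin K$, then Proposition~\ref{prop:penalty} with $C=\{\hat x\}$ and $f=0$ gives $G_{k,p}\in\QM$ with $G_{k,p}(\hat x)<0$.
\end{proof}

\subsection{An illustrative example}

In the proof of Proposition~\ref{prop:penalty}, the exponent $k$ is chosen before the polynomial $p$. This order matters.

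\begin{example}
Let $n=m=s=1$, $Q=\R$ and $g_1=1+y^2-x^2$, and let $\nu$ be the standard Gaussian measure. Then $K=[-1,1]$, and $\QM$ is archimedean because $\int g_1\dd\nu=2-x^2$. For $C=[-2,2]$ one can take $w=\frac12(1+y^2)^{-1}$, and then $G_{k,w}\to0$ on $K$. In contrast, for a fixed nonzero polynomial $p$, the function $p(y)^2g_1(0,y)$ is nonnegative and exceeds $2$ on a set of positive measure. Hence $G_{k,p}(0)\to+\infty$ as $k\to\infty$, although $0\in K$.
\end{example}

\section{Conclusions and Discussions}\label{sc:con}

We derived the Positivstellensatz with universal quantifiers from a rational scaling of the constraints, a monotone limit and the Bernstein expansion. The Carleman condition entered only through Proposition~\ref{prop:approx}. Consequently, Theorem~\ref{thm:main} and the certificate \eqref{eq:cert} hold for every measure with support $Q$ and finite moments for which the $m$ functions $1/(1+y_j^2)$ are approximable.

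The argument gives no degree bound, since $k$ is found by compactness. Making it quantitative would require lower bounds for the measure of the sets on which a constraint is violated by a given amount. It is natural to ask which convergence rates for the Moment-SOS hierarchy of \cite[Section~5]{HKN} can be obtained in this way.

\end{document}
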